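# A Proof by One Induction of the Characterization of Locally Unique Solutions of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short self-contained proof is given of Mangasarian's theorem that McCormick's second order conditions characterize a locally unique solution, that is a strict local minimum, of a quadratic program with finitely many linear constraints. One induction on the number of inequalities yields both the multipliers and the sufficiency of the conditions. No theorem of the alternative is quoted and no compactness is used. The same proof, with weak inequalities in place of strict ones, gives the Majthay–Contesse characterization of local solutions.

## 1. Introduction

In [10, Theorem 2.1] Mangasarian showed that McCormick's [8] second order conditions hold exactly at the locally unique solutions of a linearly constrained quadratic program (see also Contesse [3]). His proof tests the objective along feasible rays and quotes two theorems: the Karush–Kuhn–Tucker theorem, which here amounts to Farkas' lemma, and McCormick's sufficiency theorem. The simplest complete proof known to us has the same three parts. Its sufficiency part assumes a sequence of competing points, normalizes it, extracts a convergent subsequence and reaches a contradiction in the limit, as in [4, Proposition 4].

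The work of Farkas' lemma cannot be avoided, because that lemma follows from the theorem on minimizing $px+\frac12\|x\|^2$ over a polyhedral cone. We show that an induction which proves Farkas' lemma also disposes of sufficiency, at the cost of one ratio test (Lemma 2.1). The idea is that a descent direction must be blocked by some inequality. Making that inequality an equation gives a smaller problem, and the same direction then fixes the sign of its multiplier and carries nearby points downhill into the smaller problem. The theorem follows at once (Theorem 2.2).

The sequence argument is itself short for quadratic programs, so the simplification lies in the ingredients more than in the number of lines. Two independent arguments, one of them topological, become one finite argument in linear algebra. Unlike the sequence argument, it also gives the characterization of Majthay [9] and Contesse [3] of local solutions that need not be unique (Corollary 3.1). Unlike McCormick's theorem, it is confined to linear constraints.

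We note what is borrowed. The test along rays is that of [10]. Part (a) of Lemma 2.1 is Farkas' lemma, and its proof rearranges the inductive proofs of Gale [6] and Bartl [1]. The ratio test is that of the simplex method, and Plutenko [11] also moves points to the boundary in an induction on dimension, in order to prove that quadratic minima are attained over ordered fields. The closest relative of part (b) is the decomposition of the cone of feasible directions by finitely many generators, which is used to prove Corollary 3.1 in [3,7]; see also Borwein [2]. A general principle for testing local minimality on a subset is given by Drusvyatskiy and Lewis [5]. What we have not found in the literature is the derivation of the whole theorem from a single induction.

## 2. Characterization of Locally Unique Solutions of a Quadratic Program

Let $Q$ be a symmetric $n\times n$ real matrix, let $A$ and $C$ be $m\times n$ and $k\times n$ real matrices, and let $p\in R^n$, $b\in R^m$, $d\in R^k$. The problem is

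$$\text{minimize } f(x)=\tfrac12 xQx+px\qquad\text{subject to } Ax\le b,\ Cx=d. \tag{2.1}$$

Juxtaposition of vectors denotes the scalar product, and $A_i$ is row $i$ of $A$. A feasible $\bar x$ is a *local solution* if $f(x)\ge f(\bar x)$ for all feasible $x$ near $\bar x$. It is a *locally unique solution* if $f(x)>f(\bar x)$ for all feasible $x\ne\bar x$ near $\bar x$.

McCormick's conditions on $(\bar x,\bar u,\bar v)$ consist of the Karush–Kuhn–Tucker conditions

$$Q\bar x+p+A^T\bar u+C^T\bar v=0,\quad A\bar x\le b,\quad \bar u\ge0,\quad \bar u(A\bar x-b)=0,\quad C\bar x=d \tag{2.2}$$

and, with the index sets

$$I=\{i\mid A_i\bar x=b_i\},\qquad J=\{i\mid \bar u_i>0\}\subset I,\qquad K=I\setminus J, \tag{2.3}$$

the implication

$$A_ix=0\ (i\in J),\quad A_ix\le0\ (i\in K),\quad Cx=0,\quad x\ne0\quad\Longrightarrow\quad xQx>0. \tag{2.4}$$

For a feasible $\bar x$ put $g=Q\bar x+p$ and

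$$\varphi(x)=gx+\tfrac12xQx,\qquad T=\{x\mid A_ix\le0\ (i\in I),\ Cx=0\}. \tag{2.5}$$

Then $\varphi(x)=f(\bar x+x)-f(\bar x)$. If $\bar x+x$ is feasible then $x\in T$. Conversely, if $x\in T$ then $\bar x+\delta x$ is feasible for all small $\delta>0$, since the inequalities outside $I$ are strict at $\bar x$. We call $x$ *critical* if $x\in T$ and $gx=0$. For critical $x$ we have $\varphi(x)=\frac12xQx$.

**2.1 Lemma** (Multipliers and descent to critical vectors) Let $\varphi$ and $T$ have the form (2.5), for any vector $g$, finite family $(A_i)_{i\in I}$ and matrix $C$. Suppose that $gx\ge0$ for all $x\in T$. Then:

(a) $g+\sum_{i\in I}u_iA_i+vC=0$ for some $u\ge0$ and some $v$.

(b) For every $x\in T$ sufficiently near $0$ there is a critical $y$ such that either $y=x$ or $\varphi(y)<\varphi(x)$.

**Proof** We use induction on the number $|I|$ of inequalities, allowing any number of equations. If $g$ is orthogonal to the null space of $C$, then $g$ is a combination of the rows of $C$, and we take $u=0$ and $y=x$. This covers $I=\emptyset$, when $T$ is that null space.

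Otherwise choose $z$ with $Cz=0$ and $gz<0$ for which the set

$$S=\{i\in I\mid A_iz>0\}$$

has the fewest elements. Since $z\notin T$, the set $S$ is not empty.

(a) Fix $j\in S$. Make inequality $j$ an equation and delete the other inequalities of $S$. The new cone contains no $x$ with $gx<0$, for such an $x$ would violate fewer of the original inequalities than $z$ does. By induction,

$$g+\sum_{i\in I\setminus S}u_iA_i+u_jA_j+vC=0,\qquad u_i\ge0\ \ (i\in I\setminus S).$$

Multiplying by $z$ gives $u_jA_jz\ge-gz>0$, so $u_j>0$. Set the remaining $u_i$ equal to zero.

(b) Move from $x\in T$ along $z$ until an inequality blocks the way:

$$x'=x+tz,\qquad t=\min_{i\in S}\frac{-A_ix}{A_iz}\ge0.$$

Then $x'$ lies in one of the cones $T_i=\{w\in T\mid A_iw=0\}$, $i\in S$, for each of which (b) holds by induction. Also

$$\varphi(x')-\varphi(x)=t\,\bigl(gz+xQz+\tfrac12t\,zQz\bigr).$$

Now $t$ is at most a fixed multiple of $\|x\|$. Hence for all $x\in T$ near enough to $0$ the factor in parentheses is negative, and $x'$ is near enough to $0$ for (b) to apply in its cone $T_i$. Thus either $x'=x$ or $\varphi(x')<\varphi(x)$, and the $y$ obtained for $x'$ serves for $x$. $\square$

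**2.2 Theorem** (Mangasarian's characterization of locally unique solutions [10]) For $\bar x\in R^n$ to be a locally unique solution of (2.1) it is necessary and sufficient that (2.2)–(2.4) hold for some $(\bar u,\bar v)\in R^{m+k}$. In that case (2.4) holds for every $(\bar u,\bar v)$ satisfying (2.2).

**Proof** Whenever (2.2) holds, each $x\in T$ satisfies

$$gx=-\sum_{i\in J}\bar u_iA_ix\ \ge 0, \tag{2.6}$$

with $gx=0$ exactly when $A_ix=0$ for all $i\in J$. So, whatever the multipliers, (2.4) says that

$$xQx>0\quad\text{for every nonzero critical }x. \tag{2.7}$$

(Necessity) For nonzero $x\in T$ and all small $\delta>0$ we have

$$0<\varphi(\delta x)=\delta\,\bigl(gx+\tfrac12\delta\,xQx\bigr).$$

Hence $gx\ge0$ on $T$, and (2.7) holds. Lemma 2.1(a) gives (2.2), with $\bar u_i=0$ for $i\notin I$.

(Sufficiency) By (2.6) the lemma applies. Let $\bar x+x$ be feasible, with $x\ne0$ near $0$, and take $y$ from Lemma 2.1(b). By (2.7), either $y=x$ and $\varphi(x)=\frac12xQx>0$, or $\varphi(x)>\varphi(y)=\frac12yQy\ge0$. In both cases $f(\bar x+x)>f(\bar x)$. $\square$

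## 3. Local Solutions That Need Not Be Unique

Lemma 2.1 assumes nothing about the sign of $xQx$, so it serves equally for minima that are not strict.

**3.1 Corollary** (Characterization of local solutions, Majthay [9] and Contesse [3]) For $\bar x\in R^n$ to be a local solution of (2.1) it is necessary and sufficient that some $(\bar u,\bar v)$ satisfy (2.2), and satisfy (2.4) with the conclusion $xQx\ge0$ in place of $xQx>0$.

**Proof** By (2.6), under (2.2) the weakened implication says that $xQx\ge0$ for every critical $x$.

(Necessity) For $x\in T$ and small $\delta>0$ we have $0\le\delta\,(gx+\frac12\delta\,xQx)$. Hence $gx\ge0$, and $xQx\ge0$ if $gx=0$. Lemma 2.1(a) gives (2.2).

(Sufficiency) For $x\in T$ near $0$, Lemma 2.1(b) gives a critical $y$ with $\varphi(x)\ge\varphi(y)=\frac12yQy\ge0$. $\square$

We note finally that the proofs use only field operations and finitely many comparisons. Theorem 2.2 and Corollary 3.1 therefore hold over any ordered field, with nearness measured in the maximum norm.
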